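# Separating the Worst-Case Complexities of Two Classes of Contraction Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Wang and Yang compared two classes of prediction-correction methods of equal cost per iteration by ordering two lower bounds on their one-step progress. We separate the classes by their actual worst-case iteration counts, in the Euclidean norm and for every fixed relaxation factor in $(0,2)$. Consider their algorithms for monotone linear variational inequalities with matrix norm at most $L$ and an error bound of modulus $\sigma\le L/2$. To reduce the distance to the solution set by a factor $\varepsilon\le1/4$, the first class needs $\Theta((1+L^2)^2\sigma^{-2}\ln(1/\varepsilon))$ iterations and the second needs $\Theta((1+L^2)(\sigma^{-1}+\sigma^{-2})\ln(1/\varepsilon))$. The lower bound for the first class holds for all step sizes that keep it a contraction method. As $\sigma\to0$, we find the leading constant of the first class exactly and show that the constant of the second is smaller by a factor of at least $1+L^2$. For the nonlinear algorithms with a constant prediction parameter below the reciprocal Lipschitz constant, the second class also has a strictly smaller leading constant, but the ratio is bounded.

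*Mathematics subject classification:* 65K15, 65Y20, 90C33.

*Key words:* Monotone variational inequalities, Contraction methods, Error bounds, Iteration complexity.

## 1. Introduction

Given a closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\Omega\to\mathbb R^n$, the problem $\mathrm{VI}(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\qquad\forall\,u\in\Omega.\tag{1.1}$$

We suppose that $F$ is monotone and $L$-Lipschitz and that the solution set $\Omega^*$ is nonempty.

The projection and contraction methods of He [6–8] and of Solodov and Tseng [14] compute a predictor and then correct the current point along a direction obtained from it. One predictor supplies two directions, which define two classes of methods. Following [11], He, Wang and Yang [10] proved that the decreases $\theta_1,\theta_2$ of the squared distance to a solution satisfy

$$\theta_1\ge q_1,\qquad\theta_2\ge q_2,\qquad q_2\ge q_1+\|u_2-u_1\|_G^2,\tag{1.2}$$

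where $u_1,u_2$ are the two corrected points and $q_1,q_2$ are explicit. This orders two lower bounds, and leaves open whether the first class is really slower.

The framework was extended in [9]. Cai, Gu and He [3] proved ergodic $O(1/t)$ rates, and Chen, Fu, He and Yuan [4] proved ergodic and nonergodic $O(1/t)$ rates for linear problems. Linear convergence under error bounds is studied in [14, 15, 17]. These are upper bounds. We know of no earlier lower bound that separates the two classes.

This paper gives such a separation. Put $\Lambda=1+L^2$. For the Euclidean linear algorithms of [10], under an error bound of modulus $\sigma\le L/2$, we prove that the worst-case iteration counts for relative accuracy $\varepsilon\le1/4$ are

$$N_1\asymp\frac{\Lambda^2}{\sigma^2}\ln\frac1\varepsilon,\qquad N_2\asymp\frac{\Lambda(1+\sigma)}{\sigma^2}\ln\frac1\varepsilon.\tag{1.3}$$

The implied constants depend only on the relaxation factor. For $\sigma=1$, the orders in $L$ are $L^4$ and $L^2$. We also separate the classes without an error bound, and we separate the leading constants of the nonlinear algorithms when the prediction parameter is constant.

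Section 2 collects the tools and Section 3 recalls the methods. Section 4 strengthens (1.2) and constructs problems on which the first class is slow. Section 5 derives the complexity results, and Section 6 concludes.

## 2. Preliminaries

For a symmetric positive definite matrix $G$, the projection $P_{\Omega,G}$ in the $G$-norm satisfies

$$\|v-P_{\Omega,G}(z)\|_G^2\le\|z-v\|_G^2-\|z-P_{\Omega,G}(z)\|_G^2,\qquad\forall\,v\in\Omega.\tag{2.1}$$

We write $P_\Omega$ when $G=I$, and $D(u)$ for the Euclidean distance from $u$ to $\Omega^*$. For $u\in\Omega$, let

$$\tilde u=P_\Omega[u-F(u)],\qquad e=u-\tilde u,\qquad\Delta(u)=e^TF(u)-\|e\|^2.$$

The characterization of the projection gives $(v-\tilde u)^T(F(u)-e)\ge0$ for $v\in\Omega$. Equivalently,

$$(u-v)^T(F(u)-e)\le\Delta(u),\qquad\forall\,v\in\Omega.\tag{2.2}$$

In particular, $\Delta(u)\ge0$. For $v\in\Omega$, the sum of $F(v)$ and the normal cone at $v$ is

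$$T(v)=\{\zeta:\ (w-v)^T(F(v)-\zeta)\ge0\ \ \forall\,w\in\Omega\}.$$

Let $J=(I+T)^{-1}$. The proximal residual and Fukushima's regularized gap function [5] are

$$r(u)=\|u-J(u)\|,\qquad g(u)=\max_{v\in\Omega}\Big\{(u-v)^TF(u)-\tfrac12\|u-v\|^2\Big\}.$$

For $v=J(u)$ we have $\|u-v\|^2\le(u-v)^TF(v)\le(u-v)^TF(u)$. Hence

$$r(u)^2\le2g(u),\qquad\forall\,u\in\Omega.\tag{2.3}$$

**Definition 2.1 (Error Bound).** *The problem has an error bound with modulus $\sigma>0$ and radius $R>0$ if*

$$\sigma\min\{D(v),R\}\le\|\zeta\|,\qquad\forall\,v\in\Omega,\ \zeta\in T(v).\tag{2.4}$$

If $F$ is affine and $\Omega$ is polyhedral, then every $R$ admits such a $\sigma$, because polyhedral multifunctions are locally upper Lipschitz [13].

The next lemma is a form of the Brøndsted–Rockafellar property of enlargements of monotone operators [1, 2]. We include its proof.

**Lemma 2.1.** *Assume (2.4). Let $w\in\Omega$, $\xi\in\mathbb R^n$ and $\delta\ge0$ satisfy $(w-v)^T(F(v)-\xi)\le\delta$ for all $v\in\Omega$. Then*

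$$\sigma\min\{D(w),R\}\le\|\xi\|+2\sqrt{\sigma\delta}.$$

*Proof.* Let $v$ solve the variational inequality on $\Omega$ with the strongly monotone mapping $F(\cdot)-\xi+\sigma(\cdot-w)$. Then $\zeta=\xi+\sigma(w-v)$ belongs to $T(v)$, so

$$\sigma\|w-v\|^2\le(w-v)^T(F(v)-\xi)\le\delta.$$

The function $\min\{D(\cdot),R\}$ is 1-Lipschitz. By (2.4),

$$\sigma\min\{D(w),R\}\le\sigma\|w-v\|+\|\zeta\|\le\|\xi\|+2\sigma\|w-v\|\le\|\xi\|+2\sqrt{\sigma\delta}.\qquad\square$$

## 3. The Two Classes of Methods

The framework of [10] attaches to $u\in\Omega$ a test vector $\tilde u\in\Omega$, a number $\varphi$ and directions $d_1,d_2$ such that

$$(v-\tilde u)^T(d_2-d_1)\ge0,\qquad\forall\,v\in\Omega,\tag{3.1}$$

$$(\tilde u-u^*)^Td_2\ge\varphi-(u-\tilde u)^Td_1,\qquad\forall\,u^*\in\Omega^*.\tag{3.2}$$

Class $\ell\in\{1,2\}$ moves to

$$u_\ell(\alpha)=P_{\Omega,G}[u-\alpha G^{-1}d_\ell].$$

We study the two realizations for which (3.1) and (3.2) are verified in [10, Section 5]. Both use the vectors $\tilde u$ and $e$ of Section 2.

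**Linear form** ([10, Algorithms 5.1 and 5.2]). Here $F(u)=Mu+b$, the matrix $M+M^T$ is positive semidefinite, and $\|M\|\le L$ with $L>0$ arbitrary. Set

$$\varphi=\|e\|^2,\qquad d_1=(I+M^T)e,\qquad d_2=M^Te+F(u),\qquad\tau=(1+L)^{-2}.$$

**Nonlinear form** ([10, Algorithms 5.3 and 5.4]). We take a constant prediction parameter $\beta$ below the reciprocal Lipschitz constant and absorb it into $F$, so that $0<L<1$. Set

$$d_1=e-F(u)+F(\tilde u),\qquad\varphi=e^Td_1,\qquad d_2=F(\tilde u),\qquad\tau=1-L^2.$$

In both forms $d_2-d_1=F(u)-e$. Unless stated otherwise, $G=I$, the starting point $u^0$ lies in $\Omega$, and the step size is the standard one,

$$\alpha=\gamma\alpha^*,\qquad\alpha^*=\varphi/\|d_1\|^2,\qquad\gamma\in(0,2).\tag{3.3}$$

We use the abbreviations

$$\Lambda=1+L^2,\qquad\omega=\gamma(2-\gamma),\qquad\psi=\psi(u)=\varphi^2/\|d_1\|^2.$$

At a solution we put $\psi=0$ and leave the iterate unchanged.

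**Lemma 3.1.** *In either form, let $u\in\Omega\setminus\Omega^*$ and $\zeta=e-F(u)+F(\tilde u)$. Then $\zeta\in T(\tilde u)$ and*

$$\alpha^*\ge\tau,\qquad\psi\ge\tau\|e\|^2,\qquad\|\zeta\|\le\Lambda\sqrt\psi.$$

*Proof.* The inclusion is (3.1). In the linear form, $\|d_1\|\le(1+L)\|e\|$ gives the first two inequalities. The third follows by multiplying

$$\|d_1\|^2\le\Lambda\|e\|^2+2e^TMe\qquad\text{and}\qquad\|\zeta\|^2\le\Lambda\|e\|^2-2e^TMe.\tag{3.4}$$

In the nonlinear form put $f=F(u)-F(\tilde u)$, so that $\zeta=d_1=e-f$. Then

$$\Lambda\varphi-\|d_1\|^2=L^2\|e\|^2-\|f\|^2+(1-L^2)e^Tf\ge0.$$

Thus $\alpha^*\ge1/\Lambda\ge\tau$ and $\sqrt\psi=\alpha^*\|d_1\|\ge\|\zeta\|/\Lambda$. Finally,

$$2\varphi=\|e\|^2+\|d_1\|^2-\|f\|^2\ge\tau\|e\|^2+\|d_1\|^2\ge2\sqrt\tau\,\|e\|\,\|d_1\|,\tag{3.5}$$

which gives $\psi\ge\tau\|e\|^2$. $\square$

## 4. The Main Results

As in [10], fix $u^*\in\Omega^*$ and define the profits

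$$\theta_\ell=\|u-u^*\|_G^2-\|u_\ell(\alpha)-u^*\|_G^2.$$

With $u(\alpha)=u-\alpha G^{-1}d_1$, put

$$q=2\alpha\varphi-\alpha^2\|G^{-1}d_1\|_G^2,\qquad q_\ell=q+\|u(\alpha)-u_\ell(\alpha)\|_G^2.$$

Theorems 4.1–4.3 of [10] state that (1.2) holds for all $\alpha\ge0$. For $G=I$ and the standard step, they give

$$\theta_\ell\ge q=\omega\psi.\tag{4.1}$$

We first retain a term that is discarded in the proof of [10, Theorem 4.2]. Bounds that retain the corrected point have been used before to select step sizes; see [16]. Here the term serves to show that the profit of the second class controls the gap function at the next iterate. We then derive rates from this fact and construct problems on which the first class cannot match them.

**Theorem 4.1.** *Assume only (3.1) and (3.2), and let $G$ be any symmetric positive definite matrix. For $\alpha\ge0$, put $\delta=(u_2(\alpha)-\tilde u)^T(d_2-d_1)$. Then $\delta\ge0$ and*

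$$\theta_2\ge q_2+2\alpha\delta\ge q_1+\|u_2(\alpha)-u_1(\alpha)\|_G^2+2\alpha\delta.\tag{4.2}$$

*Proof.* Write $w=u_2(\alpha)$. Condition (3.1) gives $\delta\ge0$. By (2.1) and then (3.2),

$$\begin{aligned}\theta_2&\ge\|u-w\|_G^2+2\alpha(w-u^*)^Td_2\\&\ge\|u-w\|_G^2+2\alpha\varphi-2\alpha(u-\tilde u)^Td_1+2\alpha(w-\tilde u)^Td_2\\&=\|u-w\|_G^2+2\alpha\varphi-2\alpha(u-w)^Td_1+2\alpha\delta\\&=q_2+2\alpha\delta.\end{aligned}$$

The second inequality in (4.2) follows from (1.2). $\square$

In the next proof, a normal vector at the predictor is treated as an approximate normal vector at the corrected point. Monteiro and Svaiter [12] use the opposite transfer for the extragradient method.

**Theorem 4.2.** *In either form, with the standard step, $w=u_2(\alpha)$ satisfies*

$$g(w)\le\frac{9\,\theta_2}{2\omega\tau},\qquad\Delta(w)\le\frac{9\,\theta_2}{4\omega\tau}.\tag{4.3}$$

*Proof.* We may assume $u\notin\Omega^*$. Let $\xi=e+F(w)-F(u)$, so that $F(w)-\xi=d_2-d_1$. By (3.1),

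$$(w-v)^TF(w)\le\delta+\|\xi\|\,\|w-v\|,\qquad\forall\,v\in\Omega.$$

Subtract $\frac12\|w-v\|^2$, respectively $\|w-v\|^2$, and maximize the right-hand side over $\|w-v\|$. This gives

$$g(w)\le\delta+\tfrac12\|\xi\|^2,\qquad\Delta(w)\le\delta+\tfrac14\|\xi\|^2.\tag{4.4}$$

Since $\alpha^2\|d_1\|^2=\gamma q/(2-\gamma)$, the Cauchy–Schwarz inequality yields

$$\|u-w\|^2\le\big(\alpha\|d_1\|+\|u(\alpha)-w\|\big)^2\le\Big(\frac\gamma{2-\gamma}+1\Big)q_2\le\frac{4q_2}\omega.$$

Lemma 3.1 gives $\|e\|^2\le q_2/(\omega\tau)$, and $L^2\le1/\tau$ in both forms. Therefore

$$\|\xi\|^2\le(\|e\|+L\|u-w\|)^2\le\frac{9q_2}{\omega\tau}.$$

Moreover $2\alpha\ge2\gamma\tau\ge\omega\tau$, so (4.2) gives $0\le\delta\le(\theta_2-q_2)/(\omega\tau)$. Substituting both bounds into (4.4) proves (4.3). $\square$

Write $D_k=D(u^k)$. Part (a) below is the usual error-bound argument, with its constant tracked. Part (b) couples two consecutive iterations through Theorem 4.2.

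**Theorem 4.3.** *In either form, assume (2.4) and $D_0\le R$, and use the standard step.*

(a) *Both classes satisfy*

$$D_k^2\le\Big(1-\frac{\omega\sigma^2}{(\Lambda+\sigma/\sqrt\tau)^2}\Big)^kD_0^2.\tag{4.5}$$

(b) *Suppose that a constant $A>0$ satisfies*

$$\sigma D(u)\le A\sqrt{\psi(u)}+2\sqrt{\sigma\Delta(u)}\qquad\text{whenever }u\in\Omega,\ D(u)\le R.\tag{4.6}$$

*Then the second class satisfies*

$$D_{k+1}^2\le\Big(1+\frac{\omega\sigma^2}{(A+3\sqrt{\sigma/\tau})^2}\Big)^{-k}D_0^2.\tag{4.7}$$

*Proof.* Let $p_k=D_k^2-D_{k+1}^2$. If $u^*$ is the solution nearest to $u^k$, then $p_k\ge\theta_\ell\ge\omega\psi(u^k)$. In particular, $D_k\le R$ for all $k$.

When $D(u)\le R$, Lemma 3.1 and (2.4) at $\tilde u$ give

$$\sigma D(u)\le\|\zeta\|+\sigma\|e\|\le(\Lambda+\sigma/\sqrt\tau)\sqrt\psi.\tag{4.8}$$

This proves (a).

For (b), put $B=3\sqrt{\sigma/\tau}$. Apply (4.6) at $u^{k+1}$ and Theorem 4.2 at $u^k$ to obtain

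$$\sqrt\omega\,\sigma D_{k+1}\le A\sqrt{p_{k+1}}+B\sqrt{p_k}.$$

Let $V_k=(AD_{k+1}^2+BD_k^2)/(A+B)$, so that $D_{k+1}^2\le V_k\le D_k^2$. By Cauchy–Schwarz,

$$\omega\sigma^2V_{k+1}\le\omega\sigma^2D_{k+1}^2\le(A+B)(Ap_{k+1}+Bp_k)=(A+B)^2(V_k-V_{k+1}).$$

Iterating this inequality gives (4.7). $\square$

We now construct the slow problems. Fix $0<\sigma\le L/2$ and $0<\eta\le1$, and set

$$c=\sqrt{L^2-\sigma^2},\qquad K=6(1+L)^2/\eta.$$

Identify $\mathbb R^6$ with $\mathbb C^3$ and write $u=(x,y,t)$, where $x=x_1+\mathrm ix_2$, and likewise for $y$ and $t$. Transposes refer to the real structure. Define

$$\begin{gathered}\Omega=\{u:\ t_j\ge\eta|y_j|,\ j=1,2\},\qquad F(u)=Mu+b,\\Mu=(\mathrm i\sigma x-cy,\ cx-\mathrm i\sigma y,\ \mathrm iLt),\qquad b=(0,0,K(1+\mathrm i)).\end{gathered}\tag{4.9}$$

This is the optimality system of a linear program, with primal variables $(x_1,y_2,t_2)$ and dual variables $(x_2,y_1,t_1)$. We have $M^T=-M$ and $M^TM=L^2I$. Consequently $\alpha^*=1/\Lambda$ at every nonsolution, and the linear and nonlinear forms coincide when $L<1$.

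Let $h<h_+$ be the roots of $s^2-\Lambda s+\sigma^2$. This polynomial equals $-c^2$ at $s=1$, and $h_+\ge\Lambda/2$. Hence

$$0<h<1<h_+<\Lambda,\qquad\frac h\Lambda\le\frac{2\sigma^2}{\Lambda^2}\le\frac18,\qquad\lim_{\sigma\to0}\frac h{\sigma^2}=\frac1\Lambda.\tag{4.10}$$

**Theorem 4.4.** *Problem (4.9) has $\Omega^*=\{0\}$ and satisfies (2.4) with modulus $\sigma$ and radius $1$. Let $u^0=(1,0,0)$.*

(a) *For every $N$ there is $\eta>0$ with the following property. If the first class is run with any steps $\alpha_k\ge0$ for which $\|u^k\|\le1$ for all $k<N$, then*

$$\|u^k\|^2\ge\tfrac14(1-h/\Lambda)^k,\qquad0\le k\le N.$$

(b) *With the standard step and every sufficiently small $\eta$, the first class satisfies*

$$\|u^k\|\ge\tfrac1{\sqrt2}\big(\sqrt{1-\omega h/\Lambda}-2\sqrt\eta\big)^k,\qquad\forall\,k\ge0.$$

(c) *With the standard step $\alpha=\gamma/\Lambda$ and every $\eta$, the second class satisfies*

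$$\|u^k\|^2=\big((1-\alpha\sigma^2)^2+\alpha^2\sigma^2\big)^k,\qquad\forall\,k\ge0.$$

*Proof.* *Step 1: the error bound.* The origin is a solution because $b^Tu\ge0$ on $\Omega$. Let $\zeta\in T(u)$ with $\|\zeta\|<\sigma$, and put $z=(0,y,t)$. Since $|y|\le|t|/\eta$,

$$b^Tu=b^Tz=K(t_1+t_2)\ge K\eta\|z\|/\sqrt2\ge4L\|z\|.$$

Normal vectors at $u$ have zero $x$-component. They are orthogonal to $u$ and $z$, because $u\pm u$ and $u\pm z$ lie in $\Omega$. Thus $\zeta^Tu=b^Tu$, which gives $4L\|z\|\le\sigma\|u\|$. It follows that

$$\|\zeta\|\ge|\mathrm i\sigma x-cy|\ge\sigma\|u\|-2L\|z\|\ge\sigma\|u\|/2,$$

so $\|u\|<2$. Now

$$\sigma\|z\|\ge\zeta^Tz\ge(4L-L\|u\|)\|z\|\ge2L\|z\|.$$

This forces $z=0$, and then $\|\zeta\|\ge\sigma\|u\|$. We conclude that $\|\zeta\|\ge\sigma\min\{\|u\|,1\}$ for every $\zeta\in T(u)$. Uniqueness and (2.4) follow.

*Step 2: the directions.* The polar of the cone $\{t_j\ge\eta|y_j|\}$ is $\{t_j\le-|y_j|/\eta\}$. Let $u\in\Omega$ with $\|u\|\le1$. Since $\|u-Mu\|\le1+L$, both $(y_j,t_j)$-components of $u-F(u)$ lie in this polar cone. Therefore

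$$\tilde u=(x-\mathrm i\sigma x+cy,\,0,\,0),\qquad e=(\mathrm i\sigma x-cy,\,y,\,t).$$

Computing $d_1=e-Me$ gives $d_1=Qu$, where

$$Q=\begin{pmatrix}H+\mathrm i\sigma I&0\\0&1-\mathrm iL\end{pmatrix},\qquad H=\begin{pmatrix}\sigma^2&\mathrm i\sigma c\\-\mathrm i\sigma c&1+c^2\end{pmatrix}.$$

The matrix $H$ is Hermitian, with trace $\Lambda$ and determinant $\sigma^2$. Hence $Q$ has an orthonormal eigenbasis, with eigenvalues $h+\mathrm i\sigma$, $h_++\mathrm i\sigma$ and $1-\mathrm iL$. Their squared moduli are $\Lambda h$, $\Lambda h_+$ and $\Lambda$, so $\|Q\|\le\Lambda$. The corresponding eigenvalues of $I-\alpha Q$ have squared moduli

$$1-(2\alpha-\alpha^2\Lambda)s,\qquad s=h,\ h_+,\ 1.\tag{4.11}$$

Let $a(u)$ be the modulus of the coefficient of $u$ along the first eigenvector, and let $a^\perp(u)$ be the norm of the remaining component. Both functions are 1-Lipschitz. The first diagonal entry of $H$ gives

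$$h\,a(u^0)^2+h_+\big(1-a(u^0)^2\big)=\sigma^2\le(h+h_+)/2.$$

Thus $a(u^0)\ge1/\sqrt2\ge a^\perp(u^0)$.

*Step 3: the correcting projection.* Let $P_0$ be the projection onto $\{t_1,t_2\ge0\}$, a set containing $\Omega$. It preserves $a$ and does not increase $a^\perp$.

Given any $z=(x,y,t)$, obtain $z'\in\Omega$ by replacing each $t_j$ with $\max\{t_j,0\}+\eta|y_j|$. By (2.1) for $P_0$ and the inequality $\|z-P_\Omega z\|\le\|z-z'\|$,

$$\begin{aligned}\|P_\Omega z-P_0z\|^2&\le\|z-z'\|^2-\|z-P_0z\|^2\\&\le\sum_{j=1}^2\big(\eta^2y_j^2+2\eta|y_j||t_j|\big)\le2\eta\|z\|^2.\end{aligned}\tag{4.12}$$

*Step 4: proof of (a).* Put $m(\alpha)=|1-\alpha(h+\mathrm i\sigma)|$. Minimizing (4.11) over $\alpha$ shows that $m(\alpha)^2\ge1-h/\Lambda\ge1/4$. Also $m(\alpha)\ge\alpha\sigma$. Hence, for $\|u\|\le1$,

$$\|u-\alpha Qu\|\le1+\alpha\Lambda\le(2+\Lambda/\sigma)\,m(\alpha).$$

Let $\pi_k=\prod_{j<k}m(\alpha_j)$, so that $\pi_k\ge2^{-k}$. By (4.12), for $k<N$,

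$$\frac{a(u^{k+1})}{\pi_{k+1}}\ge\frac{a(u^k)}{\pi_k}-\sqrt{2\eta}\,(2+\Lambda/\sigma)\,2^k.$$

Choose $\eta$ with $\sqrt{2\eta}\,(2+\Lambda/\sigma)2^N\le1/5$. Summation gives $a(u^k)\ge\pi_k/2$ for $k\le N$. Since $\pi_k^2\ge(1-h/\Lambda)^k$, part (a) follows.

*Step 5: proof of (b).* The iterates stay in the unit ball by (4.1). Let

$$m=\sqrt{1-\omega h/\Lambda},\qquad m'=\sqrt{1-\omega/\Lambda}<m,$$

and suppose that $4\sqrt\eta\le m-m'$. If $a^\perp(u^k)\le a(u^k)$, then $\|u^k-\alpha Qu^k\|\le\|u^k\|\le\sqrt2\,a(u^k)$. By (4.11) and (4.12),

$$a(u^{k+1})\ge(m-2\sqrt\eta)\,a(u^k),\qquad a^\perp(u^{k+1})\le(m'+2\sqrt\eta)\,a(u^k).$$

Thus $a^\perp\le a$ holds along the whole sequence, and (b) follows by induction.

*Step 6: proof of (c).* Let $u=(x,0,0)$ with $|x|\le1$, and put $\tilde x=(1-\mathrm i\sigma)x$. Then

$$d_2=F(\tilde u)=(\mathrm i\sigma\tilde x,\ c\tilde x,\ K(1+\mathrm i)).$$

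Since $c|\tilde x|\le K\eta$, both $(y_j,t_j)$-components of $u-\alpha d_2$ lie in the polar cone. Hence

$$u_2(\alpha)=\big((1-\alpha\sigma^2-\mathrm i\alpha\sigma)x,\,0,\,0\big).$$

The iterates stay in the unit ball by (4.1), so (c) follows by induction. $\square$

**Remark 4.1.** One cannot strengthen (1.2) to $\theta_2\ge\theta_1$. Take the linear form with $\Omega=\mathbb R_+$, $F(u)=3(u-1)$, $u=2$ and $\gamma=1.9$. Then $u_1(\alpha)=1.05$ is closer to the solution $1$ than $u_2(\alpha)=0.93125$. We therefore compare the classes in the worst case.

## 5. Applications to the Linear and Nonlinear Algorithms

Fix one of the two forms, together with $L$ and $\gamma$. Let $N_\ell(\sigma,\varepsilon)$ be the least $k$ such that class $\ell$, with the standard step, always achieves $D_k\le\varepsilon D_0$. Here "always" covers all problems of that form in any dimension, and all $u^0\in\Omega\setminus\Omega^*$ for which (2.4) holds with $R=D_0$. The leading constants are

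$$C_\ell=\limsup_{\sigma\to0}\ \limsup_{\varepsilon\to0}\ \frac{\sigma^2N_\ell(\sigma,\varepsilon)}{2\ln(1/\varepsilon)}.$$

**Lemma 5.1.** *In both forms $C_1=\Lambda^2/\omega$. The value is the same if lower limits replace the upper limits.*

*Proof.* For $\sigma\le L/2$ and $\varepsilon\le1/4$,

$$\frac{2\ln(1/(\sqrt2\,\varepsilon))}{-\ln(1-\omega h/\Lambda)}\le N_1\le1+\frac{2(\Lambda+\sigma/\sqrt\tau)^2}{\omega\sigma^2}\ln\frac1\varepsilon.\tag{5.1}$$

The upper bound follows from (4.5). For the lower bound, apply Theorem 4.4(b) with $k=N_1$ and let $\eta\to0$. Taking limits in (5.1) and using (4.10) completes the proof. $\square$

### 5.1. Linear variational inequalities

**Lemma 5.2.** *In the linear form, (2.4) implies (4.6) with $A=\sqrt\Lambda+2\sqrt\sigma$.*

*Proof.* We may assume $u\notin\Omega^*$. Put

$$S=(M+M^T)/2,\qquad s=e^TSe,\qquad\xi=e-\tfrac2\Lambda Se.$$

For $v\in\Omega$ and $z=u-v$, inequality (2.2) gives

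$$z^T(F(v)-\xi)\le\Delta(u)-z^TSz+\tfrac2\Lambda z^TSe\le\Delta(u)+s/\Lambda^2.$$

Since $2L\le\Lambda$ and $\tau\ge1/(2\Lambda)$, we have $s/\Lambda^2\le\|e\|^2/(2\Lambda)\le\psi$.

Next, $\|Se\|^2\le Ls$, so

$$\|\xi\|^2\le\|e\|^2-\frac{4s}\Lambda+\frac{4Ls}{\Lambda^2}\le\|e\|^2-\frac{2s}\Lambda.$$

Multiplying by the first inequality of (3.4) gives $\|\xi\|^2\|d_1\|^2\le\Lambda\|e\|^4$, that is, $\|\xi\|^2\le\Lambda\psi$. Now apply Lemma 2.1 with $w=u$ and $\delta=\Delta(u)+\psi$. $\square$

**Theorem 5.1.** *Consider the linear form with $L>0$ and $\gamma\in(0,2)$.*

(a) *For $0<\sigma\le L/2$ and $0<\varepsilon\le1/4$,*

$$N_1\asymp\frac{\Lambda^2}{\sigma^2}\ln\frac1\varepsilon,\qquad N_2\asymp\frac{\Lambda(1+\sigma)}{\sigma^2}\ln\frac1\varepsilon,$$

*with implied constants depending only on $\gamma$.*

(b) *For the same $\sigma$ and $\varepsilon$, there is a problem (4.9) on which the first class needs at least $\frac7{16}\Lambda^2\sigma^{-2}\ln(1/\varepsilon)$ iterations, for every choice of nonnegative steps that keeps $D_k\le D_0$.*

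(c) *The leading constants satisfy*

$$C_1=\frac{\Lambda^2}{\gamma(2-\gamma)},\qquad\frac\Lambda{\gamma(2-\gamma/\Lambda)}\le C_2\le\frac\Lambda{\gamma(2-\gamma)}.$$

*In particular, $C_1\ge(1+L^2)C_2$.*

*Proof.* For (b), apply Theorem 4.4(a) with $N$ larger than the asserted bound. By (4.10),

$$-\ln(1-h/\Lambda)\le\frac{8h}{7\Lambda}\le\frac{16\sigma^2}{7\Lambda^2}.$$

If $k\le N$ and $\|u^k\|\le\varepsilon$, it follows that

$$\frac{16\sigma^2}{7\Lambda^2}\,k\ge2\ln\frac1{2\varepsilon}\ge\ln\frac1\varepsilon.$$

This proves (b) and the lower bound on $N_1$ in (a). The upper bound on $N_1$ follows from (5.1), because $\sigma(1+L)\le\Lambda$.

For the second class, Lemma 5.2 gives $A+3\sqrt{\sigma/\tau}\le\sqrt\Lambda\,(1+7\sqrt\sigma)$. By (4.7),

$$N_2\le2+\frac{2\ln(1/\varepsilon)}{\ln(1+\rho)},\qquad\rho=\frac{\omega\sigma^2}{\Lambda(1+7\sqrt\sigma)^2}\le\frac14.$$

This proves $C_2\le\Lambda/\omega$. Since $(1+7\sqrt\sigma)^2\le50(1+\sigma)$, it also proves the upper bound on $N_2$ in (a).

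In Theorem 4.4(c), each step multiplies the squared distance by $1-\alpha(2-\alpha)\sigma^2+\alpha^2\sigma^4$, where $\alpha=\gamma/\Lambda$. This gives the lower bound on $C_2$. The same factor is at least $(1-\alpha\sigma^2)^2$, and $\alpha\sigma^2\le1/2$. Hence

$$N_2\ge\frac\Lambda{4\sigma^2}\ln\frac1\varepsilon,$$

which completes (a) when $\sigma\le1$.

For $\sigma\ge1$, take instead

$$\Omega=\mathbb R_+\times\{0\},\qquad M=\begin{pmatrix}\sigma&-c\\c&\sigma\end{pmatrix},\qquad b=0,\qquad u^0=(1,0).$$

Then $\|M\|=L$, $\Omega^*=\{0\}$, and (2.4) holds with modulus $\sigma$. At a nonzero $u\in\Omega$ we have $e=u$, $d_2=2\sigma u$ and $\alpha^*=1/(\Lambda+2\sigma)$. Each step therefore multiplies $u$ by $1-\chi$, where $\chi=2\gamma\sigma/(\Lambda+2\sigma)$.

Since $\Lambda\ge4\sigma$, we have $\chi\le2/3$, and so $-\ln(1-\chi)\le3\chi\le12\sigma/\Lambda$. Thus $N_2\ge\Lambda\ln(1/\varepsilon)/(12\sigma)$, which completes (a). $\square$

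**Remark 5.1.** The gap in order concerns the linear algorithms as stated in [10], where $F$ is not rescaled. Replacing $F$ by $F/L$ gives both classes the order $L^2\sigma^{-2}\ln(1/\varepsilon)$. Constant rescaling does not, however, close the gap in the leading constants. Apply part (c) to $\beta F$ and normalize by the original $\sigma$. The first class then has constant

$$\frac{(1+\beta^2L^2)^2}{\omega\beta^2}\ge\frac{4L^2}\omega\qquad\text{for every }\beta>0.$$

The second has constant at most $(L^2+\beta^{-2})/\omega$. The infima over $\beta$ thus differ by a factor of at least four.

The classes can also be separated when no error bound is assumed.

**Theorem 5.2.** *On every problem in the linear form, the second class with the standard step satisfies*

$$\min_{1\le k\le N}r(u^k)^2\le2\min_{1\le k\le N}g(u^k)\le\frac{18\Lambda D_0^2}{\omega N}.$$

*If $L\ge2$ and $N\ge\Lambda^2$, there is a problem (4.9) on which the first class, with any nonnegative steps that keep $D_k\le D_0$, satisfies*

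$$2g(u^k)\ge r(u^k)^2\ge\frac{\Lambda^2D_0^2}{144N},\qquad0\le k\le N.$$

*Proof.* For the first assertion, sum (4.3) with $u^*$ nearest to $u^0$, and use (2.3) and $1/\tau\le2\Lambda$.

For the second, apply Theorem 4.4(a) with $\sigma=\Lambda/\sqrt N\le1\le L/2$. Since $N\ge25$, inequality (4.10) gives

$$\|u^k\|^2\ge\tfrac14(1-2/N)^N\ge\tfrac1{36}.$$

The error bound at $J(u^k)$ gives $\sigma\|u^k\|\le(1+\sigma)r(u^k)\le2r(u^k)$. As $D_0=1$, the assertion follows. $\square$

### 5.2. Nonlinear variational inequalities

**Theorem 5.3.** *In the nonlinear form, for every $L\in(0,1)$ and $\gamma\in(0,2)$,*

$$C_1=\frac{(1+L^2)^2}{\omega},\qquad\frac1\omega\le C_2\le\frac1{\omega(1-L^2/2)^2}.$$

*Consequently,*

$$1<\Big(1+\frac{L^2(1-L^2)}2\Big)^2\le\frac{C_1}{C_2}\le(1+L^2)^2<4.$$

*Proof.* The value of $C_1$ is given by Lemma 5.1. Let $0<D(u)\le R$. By (2.2) and monotonicity, Lemma 2.1 applies with $w=u$, $\xi=e$ and $\delta=\Delta(u)$. Together with (4.8), this yields

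$$\sigma D(u)\le\|e\|+2\sqrt{\sigma\Delta(u)},\qquad\sigma D(u)\le\|d_1\|+\sigma\|e\|.$$

With $\mu=\min\{\|e\|,\|d_1\|\}$, we obtain

$$\sigma D(u)\le\mu+\sigma\|e\|+2\sqrt{\sigma\Delta(u)}.$$

The function $d\mapsto(\tau\mu^2+d^2)/(2d)$ is increasing for $d\ge\mu$. By (3.5),

$$\sqrt\psi\ge\frac{\tau\mu^2+\|d_1\|^2}{2\|d_1\|}\ge\frac{1+\tau}2\,\mu=(1-L^2/2)\,\mu.$$

Hence (4.6) holds with $A=(1-L^2/2)^{-1}+\sigma/\sqrt\tau$, and (4.7) gives the upper bound on $C_2$.

For the lower bound, take $\Omega=\mathbb C$ and $F(x)=\mathrm i\sigma x$ with $\sigma\le L$. The error bound holds with modulus $\sigma$, and each step multiplies $|x|^2$ by $1-\omega\sigma^2/(1+\sigma^2)$. Therefore $C_2\ge1/\omega$. $\square$

## 6. Conclusions

The advantage of the second class suggested by [10] holds for the actual worst-case iteration counts. For the Euclidean linear algorithms under an error bound of modulus $\sigma\le L/2$, the ratio of the counts has exact order $(1+L^2)/(1+\sigma)$. No step-size rule that preserves contraction improves the order of the first class. For the nonlinear algorithms with a constant prediction parameter, the advantage in the leading constant is strict and bounded.

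We have not determined the exact value of $C_2$. The complexity results also do not cover general $G$-norms or adaptively chosen prediction parameters.
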